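\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Wb}{\overline{W}_1}
\newcommand{\z}{\mathbf{z}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\title{Tensorized Distribution-Based Invariant Networks\\ for Universal Approximation at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distribution-based invariant networks treat a dataset as a probability distribution on $\RR^d$, given up to a permutation of its $d$ columns. De Bie, Rakotoarison, Peyr\'e and Sebag stated that one pairwise invariant layer followed by a continuous map is universal. Our first contribution is to show that, on the cube, this holds if and only if $d\le4$. Our second contribution is a sharp replacement, valid in every dimension, in which the layer is applied to $k$-tuples of samples. For $k$ up to a constant fraction of $d$, the best uniform error on $1$-Lipschitz invariant functions, relative to the diameter of the cube, is of order $\min\{1,\sqrt{\log(2d/k)/k}\}$. One layer attains this rate, and no depth improves it. The layer is universal for $k\ge d-1$. With $k=2d+O(\log d)$, a single fixed layer of width $O(d^2)$ represents every continuous invariant function exactly. The positive results cover all permutation groups, all sample sizes and continuous distributions, with no excluded set of inputs.
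\end{abstract}

\section{Introduction}

A function of a labelled dataset should not depend on the order of the samples, of the features or of the labels. Invariance to the order of the samples is well understood: sum-based architectures are universal on sets \cite{zaheer} and on probability measures \cite{sdn}. Invariance to the order of the columns is harder, because one permutation acts on all samples at once. A network must forget this permutation while remembering how the samples are aligned with each other. This paper determines how many samples have to be processed jointly to achieve this.

\paragraph{Related works.}
The DSS architecture \cite{maron} is universal for a fixed number of samples, on compact sets that avoid an exceptional set of inputs. Its proof technique is adapted to label permutations in \cite{finkelshtein}. The {\sc Dida} architecture \cite{dida} works on distributions, and its main theorem \cite[Theorem 1]{dida} asserts the universality of pairwise layers without exception. A complementary statement \cite[Theorem 2]{dida} uses tensor powers of unbounded order. Recent universality results for measures \cite{yao} and approximation rates for point sets \cite{siegel} do not involve permutations of the features.

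For Euclidean isometries, the $(d-1)$-dimensional Weisfeiler--Leman (WL) test identifies finite point clouds in $\RR^d$ \cite{dellerose}; see also \cite{hordan24}. We borrow from these works the use of a few data points as a reference frame. The separating polynomials of \cite{hordan26} have a degree that grows with the number of points.

The closest quantitative results concern $n$-vertex graphs at edit distance at least $\epsilon n^2$. To distinguish them, WL dimension $O(\epsilon^{-1}\log n)$ is sufficient and $\Omega(\epsilon^{-1})$ is necessary \cite{dahan}. The logarithm is necessary for fixed $\epsilon<1/4$ \cite{editwl}, where the joint dependence on $\epsilon$ and $n$ is left open. We settle the analogous two-parameter question for distribution-based networks. We make no claim about graphs.

\paragraph{Motivations.}
A learned meta-feature is meant to apply to datasets of any size, so its guarantees should not depend on the number of samples. They should also cover binary, categorical and sparse data. Such samples have many equal coordinates, and this is where the alignment problem arises.

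\paragraph{Contributions.}
We apply the layer of \cite{dida} to the $k$-th tensor power of its input (Section~\ref{sec:layers}). We first find the exact range of validity of \cite[Theorem 1]{dida}, which is the case $k=1$. We also show that the higher-order interactions suggested there would need superpolynomial order to repair it (Section~\ref{sec:limits}). We then determine the optimal approximation error as a function of $k$ and $d$, up to absolute constants, and prove an exact representation theorem with quadratic width (Section~\ref{sec:univ}).

\paragraph{Notations.}
We write $[m]=\{1,\dots,m\}$. The $j$-th coordinate of $z$ is $z[j]$, and $\|z\|$ is the Euclidean norm. The space $\Pp(\Omega)$ of probability measures on a compact set $\Omega$ is compact for the convergence in law. A dataset $\z$ is the uniform distribution on a finite list of samples.

\section{Tensorized Distribution-Based Invariant Networks}\label{sec:layers}

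This section defines the single layers used in the positive results and the larger class of deep networks covered by the lower bound.

\subsection{Invariant Functions of Distributions}

Let $d\ge2$, let $G\le S_d$ act on $\RR^d$ by permuting coordinates, and let $\Omega$ be a $G$-stable compact set. After rescaling, $\Omega\subset[0,1]^d$. The group acts diagonally on tuples of samples and by push-forward on distributions. We write $\alpha\sim\beta$ if $\alpha=\sigma\beta$ for some $\sigma\in G$. A function on $\Pp(\Omega)$ is \emph{invariant} if it is constant on these classes. The \emph{tabular case} is
\[
\Omega=[0,1]^d,\qquad G=S_{d_X}\times S_{d_Y},\qquad d=d_X+d_Y,\quad d_X,d_Y\ge1,
\]
with $d_X$ features and $d_Y$ labels, as in \cite{dida}.

\subsection{Invariant Layers of Order $k$}

\begin{defn}(Layers of order $k$)\label{def:layer}
Let $\phi:\Omega^k\times\Omega\to\RR^r$ be continuous, with $\phi(\sigma x,\sigma z)=\phi(x,z)$ for all $\sigma\in G$. The associated layer, of order $k$ and width $r$, is
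\[
f_\phi(\alpha)=\text{law of }\int\phi(X,z)\dd\alpha(z),\qquad X=(X_1,\dots,X_k)\text{ having law }\alpha^{\otimes k}.
\]
\end{defn}

For $k=1$ this is the layer of \cite{dida}. In general it is an instance of that layer applied to $\alpha^{\otimes k}$. We call $X_1,\dots,X_k$ the \emph{anchors}. A \emph{read-out} is a real function $\psi$ of distributions on the convex hull of the range of $\phi$.

Order $k$ is \emph{universal on} $\mathcal K\subset\Pp(\Omega)$ if every continuous invariant $\Ff$ is a uniform limit on $\mathcal K$ of maps $\psi\circ f_\phi$, with $f_\phi$ of order $k$ and $\psi$ continuous. By default $\mathcal K=\Pp(\Omega)$.

\subsection{Deep Architectures}

\begin{defn}(Networks of order $k$)\label{def:deep}
On a dataset $\z$, a network of order $k$ assigns states to $k$-tuples $x$ of samples by $s_0=0$ and
\[
s_{j+1}(x)=\int\phi_j\big(x,x',(s_j(x''))_{x''}\big)\dd\z^{\otimes k}(x').
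\]
Here $x''$ runs, in a fixed order, over the $(2k)^k$ tuples of length $k$ formed from the entries of $(x,x')$. The maps $\phi_j$ are arbitrary, provided that they are unchanged when $(x,x')$ is replaced by $(\sigma x,\sigma x')$ with the state arguments held fixed. The output is any function of the law of the last state under $\z^{\otimes k}$.
\end{defn}

Depth and width are unrestricted. This class contains all maps $\psi\circ f_\phi$ of order $k$ and, for $k=1$, all compositions of the layers of \cite{dida}.

\section{Theoretical Analysis}

This section states the results. Complete proofs are in Appendices~\ref{app:views}--\ref{app:lower}.

\subsection{Optimal Transport up to Permutations}

Let $W_1$ be the Wasserstein distance for the Euclidean cost. Following \cite{dida}, set
\[
\Wb(\alpha,\beta)=\min_{\sigma\in G}W_1(\sigma\alpha,\beta).
\]
Lipschitz constants of invariant functions refer to $\Wb$, which is at most $\sqrt d$.

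\subsection{Limits of Layers with One Anchor}\label{sec:limits}

The next two statements, proved in Appendix~\ref{app:one}, explain why several anchors are needed.

\begin{prop}\label{prop:one}
In the tabular case, order $1$ is universal if and only if $d\le4$. For $d\ge5$, there are two inequivalent datasets on which all layers of order $1$ agree.

For any $G$ and $\Omega$, order $1$ is universal on every compact set of distributions whose supports each contain a point with trivial stabilizer.
\end{prop}

\begin{rem}(Discussion of \cite[Theorem 1]{dida})\label{rem:whitney}
Take four features and a constant label. The datasets
\[
\{1100,\ 1010,\ 0110\}\qquad\text{and}\qquad\{1100,\ 1010,\ 1001\}
\]
list the edges of a triangle and of a star, Whitney's pair of graphs with the same line graph \cite{whitney}. All their samples lie in one orbit, and so do all ordered pairs of distinct samples from a same dataset. Every pairwise layer therefore maps them to the same Dirac mass. Their column sums show that they are inequivalent. The proof in \cite{dida} applies symmetric polynomials to each sample separately, which recovers the input only up to a different permutation for each sample. The same loss is noted for Siamese networks in \cite{maron}.
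\end{rem}

An extension suggested in \cite[Appendix A]{dida} keeps one anchor $X$ of law $\alpha$ and integrates over $N$ samples:
\begin{equation}\label{eq:higher}
\alpha\mapsto\text{law of }\int\phi(X,z_1,\dots,z_N)\dd\alpha^{\otimes N}(z),\qquad\phi\text{ invariant}.
\end{equation}

\begin{prop}\label{prop:higher}
There is $c>0$ such that, in the tabular case with $d$ large enough, two inequivalent distributions have the same image under all layers \eqref{eq:higher} with $N\le\exp(c\sqrt{d\log d})$.
\end{prop}

\subsection{Universality of Tensorized Layers}\label{sec:univ}

For $1\le k\le d$, set
\[
\rho(k,d)=\sqrt d\,\min\Big\{1,\sqrt{\frac{\log_2(2d/k)}{k}}\Big\}.
\]

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds.
\begin{itemize}
\item[(i)] For any $G$ and $\Omega$, every order $k\ge d-1$ is universal.
\item[(ii)] For any $G$, $\Omega$ and $1\le k\le d$, there is a layer $f_\phi$ of order $k$, with $\phi$ polynomial, such that every $1$-Lipschitz invariant $\Ff$ admits a polynomial $\chi$ with
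\[
\forall\alpha\in\Pp(\Omega),\qquad\Big|\Ff(\alpha)-\int\chi\dd f_\phi(\alpha)\Big|\le8\,\rho(k,d).
\]
\item[(iii)] In the tabular case, for $1\le k\le cd$, there is a $1$-Lipschitz invariant $\Ff$ such that every network of order $k$ has error at least $c\,\rho(k,d)$ on some dataset.
\end{itemize}
\end{thm}

\begin{proof}[Outline]
(Complete proofs in Appendices~\ref{app:univ} and~\ref{app:lower}.) From a tuple of anchors, a layer sees the average of $\alpha$ over the stabilizer of the tuple. For (i), suitable $d-1$ anchors make this average equal to $\alpha$. For (ii), the anchors partition the columns, and a potential function shows that a further random sample is nearly constant on the classes. The average is then close to $\alpha$. For (iii), we encode a system of constraints on an expander, with one column per local codeword. Shifting the constraints gives a dataset far from the original one, although any $2k$ samples can be matched consistently.
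\end{proof}

Thus, in the tabular case, the least universal order is $\Theta(d)$. For $\epsilon$ between a large multiple of $d^{-1/2}$ and a small constant, the least order with error $\epsilon\sqrt d$ is $\Theta(\epsilon^{-2}\log(\epsilon^2d))$.

About twice as many anchors as in (i) remove the approximation altogether.

\begin{thm}\label{thm:exact}
For any $G$ and $\Omega$, let $k\ge2d+2\log_2(2kd+1)$. There is a layer $f_\phi$ of order $k$ and width $4kd+2$ such that $f_\phi(\alpha)=f_\phi(\beta)$ if and only if $\alpha\sim\beta$. Every continuous invariant $\Ff$ equals $\psi\circ f_\phi$ on $\Pp(\Omega)$ for some continuous $\psi$.
\end{thm}

\begin{proof}[Outline]
(Complete proof in Appendix~\ref{app:univ}.) The first $d-1$ anchors fix a frame. A superposition theorem encodes the distribution in this frame by one Laplace transform, and the other anchors choose the points where it is evaluated. If inequivalent inputs had equal outputs, a nonzero difference of two such transforms would have too many zeros.
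\end{proof}

\begin{rem}(Comparison with \cite{dida,maron})
The grid construction of \cite{dida} has a width that diverges as the error tends to zero, and \cite{maron} fixes the number of samples and excludes some inputs. Theorem~\ref{thm:exact} has none of these restrictions. It allows $k=2d+O(\log d)$, which is optimal up to a constant factor by Theorem~\ref{thm:main}(iii).
\end{rem}

\begin{rem}(Number of tuples)
The read-out in Theorem~\ref{thm:main}(ii) is an expectation over the anchors. On $n$ samples it can be estimated by drawing tuples at random, at a cost of $n$ evaluations of $\phi$ per tuple, without enumerating all $n^k$ tuples.
\end{rem}

\begin{rem}(Other groups)\label{rem:alt}
The value $d-1$ in Theorem~\ref{thm:main}(i) cannot be lowered by more than one for general $G$: for the alternating group, no order $k\le d-3$ is universal on the cube (Appendix~\ref{app:lower}).
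\end{rem}

\section{Conclusion}

The expressive power of distribution-based invariant networks is governed by the number of anchors. In the tabular case, one anchor is enough only up to dimension four. A fixed small relative accuracy requires $\Theta(\log d)$ anchors, and universality requires $\Theta(d)$. Our constant in the lower bound is very small, and the exact threshold for $S_{d_X}\times S_{d_Y}$ remains open. We also give no bound on the width in Theorem~\ref{thm:main}, nor on the modulus of continuity of the read-out in Theorem~\ref{thm:exact}.

\begin{thebibliography}{99}\small
\bibitem{atserias} A.~Atserias and A.~Dawar. Definable inapproximability: new challenges for Duplicator. \emph{J. Logic Comput.} 29 (2019).
\bibitem{cfi} J.-Y.~Cai, M.~F\"urer and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12 (1992).
\bibitem{dahan} A.~Dahan, M.~Grohe, D.~Neuen and T.~Novotn\'y. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584.
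\bibitem{sdn} G.~De Bie, G.~Peyr\'e and M.~Cuturi. Stochastic deep networks. \emph{ICML} (2019).
\bibitem{dida} G.~De Bie, H.~Rakotoarison, G.~Peyr\'e and M.~Sebag. Distribution-based invariant deep networks for learning meta-features. arXiv:2006.13708.
\bibitem{dellerose} V.~Delle Rose, A.~Kozachinskiy, C.~Rojas, M.~Petrache and P.~Barcel\'o. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. arXiv:2303.12853.
\bibitem{editwl} \emph{Edit distance and domination within Weisfeiler--Leman classes}. arXiv:2612.11574.
\bibitem{finkelshtein} B.~Finkelshtein, \.I.~\.I.~Ceylan, M.~Bronstein and R.~Levie. Equivariance everywhere all at once: a recipe for graph foundation models. arXiv:2506.14291.
\bibitem{hopcroft} J.~Hopcroft. An $n\log n$ algorithm for minimizing states in a finite automaton. In \emph{Theory of Machines and Computations} (1971).
\bibitem{hordan24} S.~Hordan, T.~Amir, S.~J.~Gortler and N.~Dym. Complete neural networks for complete Euclidean graphs. arXiv:2301.13821.
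\bibitem{hordan26} S.~Hordan, H.~Derksen, M.~Petrache and N.~Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612.
\bibitem{landau} E.~Landau. \"Uber die Maximalordnung der Permutationen gegebenen Grades. \emph{Arch. Math. Phys.} (3) 5 (1903).
\bibitem{mss} A.~Marcus, D.~Spielman and N.~Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. \emph{SIAM J. Comput.} 47 (2018).
\bibitem{maron} H.~Maron, O.~Litany, G.~Chechik and E.~Fetaya. On learning sets of symmetric elements. arXiv:2002.08599.
\bibitem{owwz} R.~O'Donnell, J.~Wright, C.~Wu and Y.~Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. arXiv:1401.2436.
\bibitem{ostrand} P.~A.~Ostrand. Dimension of metric spaces and Hilbert's problem 13. \emph{Bull. Amer. Math. Soc.} 71 (1965).
\bibitem{schmid} B.~Schmid. Finite groups and invariant theory. In \emph{Topics in Invariant Theory}, Lecture Notes in Math. 1478 (1991).
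\bibitem{siegel} J.~W.~Siegel, S.~Hordan, H.~Lawrence, A.~Syed and N.~Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370.
\bibitem{sipser} M.~Sipser and D.~Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory} 42 (1996).
\bibitem{whitney} H.~Whitney. Congruent graphs and the connectivity of graphs. \emph{Amer. J. Math.} 54 (1932).
\bibitem{yao} S.~Yao, E.~Levin and M.~D\'iaz. Any-dimensional invariant universality. arXiv:2605.23156.
\bibitem{zaheer} M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov and A.~Smola. Deep sets. \emph{NeurIPS} (2017).
\end{thebibliography}

\appendix

\section{Views of a Distribution}\label{app:views}

\paragraph{Overall notations.}
Let $G_x$ be the stabilizer of a tuple $x$ and $[x]$ its orbit. For $H\le G$, set $A_H\alpha=|H|^{-1}\sum_{\sigma\in H}\sigma\alpha$. The \emph{view} $\alpha_x$ of $\alpha$ from $x\in\Omega^k$ is the image of $\alpha$ under $z\mapsto[x,z]\in\Omega^{k+1}/G$.

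The map $(x,\alpha)\mapsto\alpha_x$ is continuous, so the set $\mathcal V_k$ of all views is compact. Let $\Theta_k(\alpha)$ be the law of $\alpha_X$ when $X$ has law $\alpha^{\otimes k}$. Its support is $\{\alpha_x:x\in(\supp\alpha)^k\}$.

\begin{lem}\label{lem:view}
We have $\alpha_x=\beta_w$ if and only if some $\sigma\in G$ satisfies $\sigma w=x$ and $A_{G_x}\alpha=A_{G_x}\sigma\beta$.
\end{lem}
\begin{proof}
A view determines the orbit of its anchors, and $\beta_w=(\sigma\beta)_{\sigma w}$. We may thus assume $w=x$. The map $z\mapsto[x,z]$ induces an embedding of $\Omega/G_x$. Two measures have the same image in $\Omega/G_x$ exactly when their $G_x$-averages agree.
\end{proof}

\begin{lem}\label{lem:sw}
(a) Every continuous function on $\mathcal V_k$ is a uniform limit of functions $\alpha_x\mapsto\chi(\int\phi(x,z)\dd\alpha(z))$, with $\chi,\phi$ polynomial and $\phi$ invariant.

(b) If $\Theta_k(\alpha)=\Theta_k(\beta)$, all layers of order $k$ agree on $\alpha$ and $\beta$.

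(c) If $\Theta_k$ separates the inequivalent elements of a compact set $\mathcal K$, then order $k$ is universal on $\mathcal K$.
\end{lem}
\begin{proof}
For invariant $\phi$, the integral $\int\phi(x,z)\dd\alpha(z)$ is a continuous function of $\alpha_x$. This gives (b). By averaging over $G$, invariant polynomials are dense among continuous invariant functions. Their integrals therefore separate views, and (a) follows from the Stone--Weierstrass theorem.

Under the hypothesis of (c), part (a) shows that the functions $\alpha\mapsto\int\chi\dd f_\phi(\alpha)$ separate the points of the image of $\mathcal K$ in $\Pp(\Omega)/G$. Polynomials in finitely many of them are then dense, again by Stone--Weierstrass. Concatenating the maps $\phi$ involved gives a single layer.
\end{proof}

\paragraph{Frames.}
A tuple $x$ of points of $\supp\alpha$ is a \emph{frame} of $\alpha$ if $G_x$ fixes every point of $\supp\alpha$.

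\begin{lem}\label{lem:frame}
Every $\alpha$ has a frame of each length $k\ge d-1$. If $x$ is a frame of $\alpha$, of any length, and $\alpha_x=\beta_w$ for some $w$, then $\alpha\sim\beta$.
\end{lem}
\begin{proof}
A tuple partitions $[d]$ into the classes of columns that agree on all its samples, and its stabilizer preserves each class. Start from the empty tuple. While some point of $\supp\alpha$ is moved by the stabilizer, append it. This point is nonconstant on some class, so the number of classes increases. The process stops within $d-1$ steps, and we pad with arbitrary points of the support.

For the second claim, Lemma~\ref{lem:view} gives $\alpha=A_{G_x}\alpha=A_{G_x}\sigma\beta\ge\sigma\beta/|G_x|$. Hence $\sigma\beta$ is supported in $\supp\alpha$. It is then fixed by $G_x$, so it equals $\alpha$.
\end{proof}

In particular, if $\alpha$ has a frame of length $k$, then
\begin{equation}\label{eq:sep}
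\Theta_k(\alpha)=\Theta_k(\beta)\ \Longrightarrow\ \alpha\sim\beta.
\end{equation}

\section{Proofs on Layers with One Anchor}\label{app:one}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
A support point with trivial stabilizer is a frame. The last claim thus follows from \eqref{eq:sep} and Lemma~\ref{lem:sw}(c).

\emph{Case $d\le4$.} The group is $1$, $S_2$, $S_2\times S_2$ or $S_3$. Suppose $\Theta_1(\alpha)=\Theta_1(\beta)$; we must show $\alpha\sim\beta$. The two measures have the same image in $\Omega/G$, so they agree on the fixed points of $G$. By \eqref{eq:sep}, we may assume that neither support has a point with trivial stabilizer. This settles $|G|\le2$.

In the other cases, the remaining mass lies on the sets $\Omega_\tau=\{z:G_z=\{1,\tau\}\}$, where $\tau$ is a transposition. By Lemma~\ref{lem:view}, if $x\in\Omega_\tau$ and $\alpha_x=\beta_w$, then $\alpha$ and $\sigma\beta$ agree on $\Omega_\tau$ for some $\sigma$ with $\sigma w=x$.

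Let $G=\langle\tau_1\rangle\times\langle\tau_2\rangle$. Each $\Omega_{\tau_i}$ is $G$-stable and so has the same mass under both measures. Hence $\alpha=\sigma_2\beta$ on $\Omega_{\tau_1}$ and $\alpha=\sigma_1\beta$ on $\Omega_{\tau_2}$ for some $\sigma_i\in\langle\tau_i\rangle$. This gives $\alpha=\sigma_1\sigma_2\beta$.

Let $G=S_3$. The orbit map identifies the three sets $\Omega_\tau$ with one subset of $\Omega/G$. Let $\mu_\tau$ be the image of $\alpha|_{\Omega_\tau}$, and $|\mu_\tau|$ its mass. A view from a point of $\Omega_\tau$ determines $\mu_\tau$, so $\sum_\tau|\mu_\tau|\,\delta_{\mu_\tau}$ is the same for $\alpha$ and $\beta$. The two triples $(\mu_\tau)$ therefore agree up to order, and $S_3$ realizes every reordering.

\emph{Case $d\ge5$.} If $\max(d_X,d_Y)\ge4$, pad the datasets of Remark~\ref{rem:whitney} with zeros. For $(d_X,d_Y)=(3,2)$, let both $\z$ and $\z'$ contain the pair of basis vectors $(e_i,e_j)$ with multiplicity $M_{ij}$, where
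\[
M=\begin{pmatrix}3&0\\2&1\\1&2\end{pmatrix}.
\]
Add three samples $(u,0,0)$, where $u$ runs over the even rearrangements of $(0,\frac12,1)$ for $\z$ and over the odd ones for $\z'$. Only the identity preserves $M$, so $\z\not\sim\z'$.

The stabilizer of $x=(e_i,e_j)$ exchanges the two added triples, so $\z_x=\z'_x$. The stabilizer of $x=(u,0,0)$ averages $M$ to a constant matrix, so $\z_x=\z'_{\tau x}$ for a fixed transposition $\tau$ of the features. Thus $\Theta_1(\z)=\Theta_1(\z')$, and Lemma~\ref{lem:sw}(b) applies. The case $(2,3)$ is symmetric. For $(3,3)$, append a constant label $\frac14$. In each case $\Wb(\cdot,\z)$ cannot be approximated.
\end{proof}

The next proof uses an element of large order to force high degree. This is a classical device in invariant theory \cite{schmid}, applied to point clouds in \cite{hordan26}. Three blocks are used so that no anchor can fix the whole configuration.

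\begin{proof}[Proof of Proposition~\ref{prop:higher}]
Let $s=\lfloor\max(d_X,d_Y)/3\rfloor$ and let $\tau\in S_s$ have maximal order $L$. By Landau's theorem \cite{landau}, $\log L=(1+o(1))\sqrt{s\log s}$. Put $K=\lfloor\sqrt{L/8}\rfloor$, which exceeds $d$ for large $d$. We treat all $N\le K$. By Bertrand's postulate there are distinct primes $p_i\in(K,8K)$, $i\in\ZZ_3$. They exceed $s$, so they do not divide $L$.

Take three blocks of $s$ coordinates in the larger factor of $G$, and vectors $u_i\in(0,1]^s$ with $3s$ distinct entries in total. For $a,a'\in\ZZ_L$, the sample $z_{i,a,a'}$, said to be of type $i$, equals $\tau^au_i$ on block $i$, $\tau^{a'}u_{i+1}$ on block $i+1$, and zero elsewhere. For $b\in\ZZ_L^3$, let $\alpha_b$ give it the weight
\[
\frac1{3L^2}\Big(1+\frac12\cos\frac{2\pi p_i(a-a'+b_i)}L\Big).
\]
Distinct $b$ give distinct measures. Applying $\tau^{r_i}$ to each block $i$ changes $b_i$ into $b_i-r_i+r_{i+1}$, which preserves $\sum_ib_i$. Since the entries are distinct, every permutation preserving the common support acts on the blocks in this way. Hence $\alpha_{(0,0,0)}\not\sim\alpha_{(1,0,0)}$.

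Fix an anchor $x$ of type $i$, and fix $b_i$. Then $\int\phi(x,\cdot)\dd\alpha_b^{\otimes N}$ is a linear combination of the characters of $(b_{i+1},b_{i+2})\in\ZZ_L^2$ with frequencies $(jp_{i+1},j'p_{i+2})$, where $|j|+|j'|\le N$. Applying $\tau$ to block $i+2$ fixes $x$ and adds $(1,-1)$ to $(b_{i+1},b_{i+2})$. So only frequencies with $jp_{i+1}\equiv j'p_{i+2}\pmod L$ occur. The two sides differ by less than $8K^2\le L$, so they are equal, which forces $j=j'=0$.

The contribution of the anchors of type $i$ to the output law thus depends on $b_i$ only. It is unchanged when $\tau$ is applied to block $i$, so it does not depend on $b_i$ either. All the $\alpha_b$ have the same output.
\end{proof}

\section{Proofs on Universality}\label{app:univ}

\paragraph{Proof of Theorem~\ref{thm:main}(i).}
Combine Lemma~\ref{lem:frame}, \eqref{eq:sep} and Lemma~\ref{lem:sw}(c). \qed

\paragraph{Proof of Theorem~\ref{thm:main}(ii).}
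For a partition $P$ of $[d]$ and a vector $y$, let $\kappa(P,y)$ be the least number of coordinates of $y$ that must be changed to make it constant on each class. This number can only decrease when $P$ is refined. The next lemma is a truncated form of the smaller-half argument \cite{hopcroft}. The truncation is what gives $\log(2d/k)$ in place of $\log d$.

\begin{lem}\label{lem:potential}
Let $P_0=\{[d]\}$, and let $P_{j+1}$ be the refinement of $P_j$ by the level sets of a vector $y_{j+1}$. For real $s\ge1$, at most $d\log_2(2s)/s$ indices $j$ satisfy $\kappa(P_j,y_{j+1})\ge s$.
\end{lem}
\begin{proof}
Set $g(b)=b\log_2\min(b,s)+(b-s)_+$. For $1\le a\le b$, bounding the two terms separately gives
\[
g(a+b)-g(a)-g(b)\ge a\log_2\frac{\min(2a,s)}{\min(a,s)}+(2a-s)_+-2(a-s)_+\ge\min(a,s).
\]
The last step is an equality if $2a\le s$ or $a\ge s$. Otherwise it follows from $\log_2u\ge u-1$ at $u=s/a\in[1,2]$.

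The potential $\sum_{B\in P_j}g(|B|)$ is nonnegative and starts at most at $d\log_2(2s)$. Suppose a class splits into pieces of sizes $b_1\ge b_2\ge\cdots$. Merging them one at a time into the largest shows that the potential drops by at least $\sum_{i\ge2}\min(b_i,s)$. The total size of all non-largest pieces is $\kappa(P_j,y_{j+1})$. So step $j$ lowers the potential by at least $\min(\kappa(P_j,y_{j+1}),s)$.
\end{proof}

\begin{lem}\label{lem:random}
Let $k\le d$ and $u=d/k$. If $y_1,\dots,y_{k+1}$ are i.i.d., then
\[
\EE\sqrt{\kappa(P_k,y_{k+1})}\le3\sqrt{3u\log_2(2u)}.
\]
\end{lem}
\begin{proof}
Write $\kappa_j=\kappa(P_j,y_{j+1})$. For $0\le j\le k$ we have $\kappa_k\le\kappa(P_j,y_{k+1})$, and the right side has the law of $\kappa_j$. Summing over $j$ and using Lemma~\ref{lem:potential} gives $\PP(\kappa_k\ge s)\le u\log_2(2s)/s$ for $s\ge1$.

Let $s_0=3u\log_2(2u)$. Since $\log_2(2u)\le u^2$ for $u\ge1$, we have $2s_0\le(2u)^3$, that is, $u\log_2(2s_0)\le s_0$. Also $2u/\ln2\le s_0$. Therefore
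\[
\EE\sqrt{\kappa_k}\le\sqrt{s_0}+\int_{s_0}^\infty\frac{u\log_2(2s)}{2s^{3/2}}\dd s
=\sqrt{s_0}+\frac{u\log_2(2s_0)+2u/\ln2}{\sqrt{s_0}}\le3\sqrt{s_0}.\qedhere
\]
\end{proof}

If $\rho(k,d)=\sqrt d$, a constant $\chi$ suffices. Assume otherwise, and let $\Ff$ be invariant and $1$-Lipschitz.

\emph{A continuous function of the view.} Stabilizers vary discontinuously, so we smooth them with a randomly shifted grid. Fix $\delta>0$. For $\xi\in[0,1]$, let $q_\xi(z)=(\lfloor z[j]/\delta+\xi\rfloor)_j$. Let $H(x,\xi)\le G$ be the stabilizer of $(q_\xi(x_1),\dots,q_\xi(x_k))$, and set
\[
\Xi(x,\alpha)=\int_0^1\Ff\big(A_{H(x,\xi)}\alpha\big)\dd\xi.
\]
Given $x$, for all but finitely many $\xi$ the group $H(\cdot,\xi)$ is constant near $x$. So $\Xi$ is continuous by dominated convergence.

We have $H(\sigma x,\xi)=\sigma H(x,\xi)\sigma^{-1}$, hence $\Xi(\sigma x,\sigma\alpha)=\Xi(x,\alpha)$. We also have $H(x,\xi)\supset G_x$, hence $\Xi(x,\alpha)=\Xi(x,A_{G_x}\alpha)$. By Lemma~\ref{lem:view}, $\Xi$ depends only on $\alpha_x$. It is continuous on $\mathcal V_k$, because a continuous surjection between compact metric spaces is a quotient map.

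\emph{Its error.} Let $X_1,\dots,X_k,Z$ be i.i.d.\ with law $\alpha$, and fix $\xi$. Let $P_k$ be the partition generated by the $q_\xi(X_i)$, and put $\kappa=\kappa(P_k,q_\xi(Z))$. Any $\sigma\in H(X,\xi)$ preserves each class of $P_k$. So $q_\xi(\sigma Z)$ and $q_\xi(Z)$ differ in at most $2\kappa$ coordinates, and
\[
\|\sigma Z-Z\|\le\sqrt{2\kappa}+\delta\sqrt d.
\]
Given $X$, the pair $(Z,\sigma Z)$ with $\sigma$ uniform in $H(X,\xi)$ couples $\alpha$ with $A_{H(X,\xi)}\alpha$. Lemma~\ref{lem:random} now yields
\[
|\Ff(\alpha)-\EE\,\Xi(X,\alpha)|\le3\sqrt6\,\rho(k,d)+\delta\sqrt d.
\]
As $3\sqrt6<7.4$, taking $\delta$ small and applying Lemma~\ref{lem:sw}(a) gives $\phi$ and $\chi$ with error at most $7.5\,\rho(k,d)$.

\emph{One layer for all $\Ff$.} By the Arzel\`a--Ascoli theorem, the $1$-Lipschitz invariant functions vanishing at a given distribution have a finite $\rho(k,d)/2$-net. Concatenate the maps $\phi$ obtained for its members, and absorb additive constants into $\chi$. \qed

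\paragraph{Proof of Theorem~\ref{thm:exact}.}
We use Ostrand's form of Kolmogorov's superposition theorem \cite{ostrand}. It states that on a compact metric space of covering dimension at most $D$, there are continuous functions $h_1,\dots,h_{2D+1}$ with values in $[0,1]$ such that every continuous real function is $\sum_pg_p\circ h_p$ for some continuous $g_p$.

The space $\Omega^k/G$ is a closed subset of $[0,1]^{kd}/G$, a finite polyhedron of dimension $kd$. We thus obtain $q=2kd+1$ invariant functions $h_p$ on $\Omega^k$. In particular they separate orbits.

\emph{The layer.} Put $m=k-d+1$. Write the anchors as $(x,x')\in\Omega^{d-1}\times\Omega^m$, and let $\bar z=(z,\dots,z)\in\Omega^m$. Define
\[
\Lambda(x,z,t)=\sum_{l=1}^q e^{t(2l+h_l(x,\bar z))},\qquad
\phi(x,x',z)=\Big(h_p(x,x'),\ \Lambda\big(x,z,h_p(x,x')\big)\Big)_{p\in[q]}.
\]
This map is continuous and invariant, with width $2q$.

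\emph{Injectivity.} Suppose $f_\phi(\alpha)=f_\phi(\beta)$ and $\alpha\not\sim\beta$. Let $A$ and $B$ be the supports. By symmetry, assume $n=|A|\ge|B|$ in $\mathbb N\cup\{\infty\}$. Fix a frame $x\in A^{d-1}$ of $\alpha$, and let $J=Gx\cap B^{d-1}$. This set is finite and $|J|\le n^{d-1}$. For $w\in J$, consider the entire function
\[
U_w(t)=\int\Lambda(x,z,t)\dd\alpha(z)-\int\Lambda(w,z,t)\dd\beta(z).
\]

We claim that $U_w\not\equiv0$. A compactly supported measure is determined by its Laplace transform, and the intervals $[2l,2l+1]$ are disjoint. So $U_w\equiv0$ would imply, for each $l$, that $h_l(x,\bar z)$ under $\alpha$ has the law of $h_l(w,\bar z)$ under $\beta$. By superposition, every continuous invariant function would have the same integral in both cases. This means $\alpha_x=\beta_w$, contradicting Lemma~\ref{lem:frame}.

Let $x'\in A^m$. The two outputs have the same support, so there is $(w,w')\in B^k$ with
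\[
\int\phi(x,x',z)\dd\alpha(z)=\int\phi(w,w',z)\dd\beta(z).
\]
The coordinates $h_p$ give $[w,w']=[x,x']$, hence $w\in J$. The other coordinates then give $U_w(h_p(x,x'))=0$ for every $p$. Thus each point of
\[
T=\{h_p(x,x'):p\in[q],\ x'\in A^m\}\subset[0,1]
\]
is a zero of one of finitely many nonzero entire functions. In particular $T$ is finite.

Since $x$ is a frame, the orbits $[x,x']$ for $x'\in A^m$ are pairwise distinct. Every function on a finite set of these orbits extends continuously, so it is of the form $\sum_pg_p\circ h_p$. It is then determined linearly by the values of the $g_p$ on $T$. Comparing dimensions, $n$ is finite and $n^m\le q|T|$.

Each $U_w$ is now a nonzero combination of at most $2nq$ real exponentials. By Rolle's theorem it has fewer than $2nq$ real zeros. Hence
\[
n^m\le q|T|<2q^2n^d,\qquad\text{so}\qquad n^{k-2d+1}<2q^2\le2^{k-2d+1}.
\]
This forces $n=1$. Both measures are then Dirac masses, and $J\ne\emptyset$ gives $\alpha\sim\beta$, a contradiction.

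\emph{The read-out.} The layer induces a continuous injection of the compact space $\Pp(\Omega)/G$, hence a homeomorphism onto a closed set. Extend $\Ff\circ f_\phi^{-1}$ from this set by Tietze's theorem. \qed

\section{Proofs on Optimality}\label{app:lower}

We prove Theorem~\ref{thm:main}(iii). The twisting of constraints and the local consistency argument follow Cai, F\"urer and Immerman \cite{cfi} and the robust versions of their construction \cite{owwz,atserias}. The constraints are those of an expander code \cite{sipser}. Here the length $t$ of the local code grows with $d/k$, and only the bits of a codeword, never a whole codeword, serve as samples. This produces the logarithmic factor.

\paragraph{Ingredients.}
Let $t\ge t_0$ be a multiple of $100$, where $t_0\ge40000$ is a large absolute constant divisible by $100$. Let $m\ge200$ be even. Set
\[
\theta=\frac t{50},\qquad n=\frac{mt}2,\qquad Q=2^{t/4},\qquad K=\frac{mt}{40000},\qquad\eta=\frac1{500}.
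\]
A Hamming ball of radius $N/25$ in $\FF_2^N$ has fewer than $2^{N/4}$ points, because the binary entropy of $1/25$ is below $0.243$.

\emph{(a) A graph.} By \cite{mss}, there is a $t$-regular bipartite multigraph $(V,E)$ on $m$ vertices whose second eigenvalue is at most $2\sqrt{t-1}$. It has $n$ edges. Let $E_v$ be the set of edges at $v$, let $E_U=\bigcup_{v\in U}E_v$, and let $e(U)$ count the edges inside $U$. The spectral bound gives $2e(U)\le t|U|^2/m+2\sqrt t\,|U|$. Hence
\begin{equation}\label{eq:sparse}
|U|\le m/100\ \Longrightarrow\ e(U)\le\theta|U|/2.
\end{equation}
In particular, two distinct vertices share at most $\theta$ edges.

\emph{(b) Local codes.} For each $v$ there is a subspace $C_v\subset\FF_2^{E_v}$ of size $Q$ whose projection on any $2\theta$ coordinates is onto. Indeed, by a union bound, a random $(t/4)\times t$ binary matrix has with positive probability no nonzero kernel vector of weight at most $t/25=2\theta$. Take its row space, enlarged to dimension $t/4$ if necessary.

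\emph{(c) A twist.} There are $b_v\in\FF_2^{E_v}$ such that, in Hamming distance,
\begin{equation}\label{eq:unsat}
\forall a\in\FF_2^E,\qquad\sum_v\dist(a|_{E_v},C_v+b_v)>\frac{mt}{25}.
\end{equation}
Indeed, at most $2^{3mt/4}$ words of length $mt$ have the form $(a|_{E_v}+c_v)_v$ with $c_v\in C_v$. The balls of radius $mt/25$ around them do not cover $\FF_2^{mt}$.

\emph{(d) Tags.} There is a matrix $R\in\{\frac23,1\}^{E\times[n]}$ with the following property. For all $I\subset E$ with $|I|\ge\eta n$, and all maps $p:I\to E\setminus I$ and $q:[n]\to[n]$,
\begin{equation}\label{eq:tags}
\#\{(e,l)\in I\times[n]:R_{e,l}\ne R_{p(e),q(l)}\}\ge|I|n/4.
\end{equation}
Choose $R$ uniformly. Given the rows outside $I$, the count is a sum of $|I|n$ independent fair bits. By Hoeffding's inequality, the total failure probability is at most $2^nn^{2n}e^{-\eta n^2/8}$. This is below $1$ when $t_0$ is large.

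\paragraph{The two datasets.}
Both have $2n$ rows, indexed by $(e,i)\in E\times\FF_2$. Their \emph{main} columns are indexed by the pairs $(v,c)$ with $c\in C_v$:
\[
z_{e,i}[v,c]=\tfrac13\,\mathbf 1\{e\in E_v,\ c_e=i\},\qquad
z'_{e,i}[v,c]=\tfrac13\,\mathbf 1\{e\in E_v,\ (c+b_v)_e=i\}.
\]
For each $l\in[n]$, both also have $\lceil Q/n\rceil$ identical \emph{tag} columns, with entry $R_{e,l}$ in row $(e,i)$.

This makes at most $mQ+Q+n\le2mQ$ columns. We assume $4mQ\le d$, place these columns in the larger factor of $G$, and fill the other columns with zeros. Call the resulting datasets $\z$ and $\z'$.

\begin{lem}\label{lem:same}
If $2k\le K$, every network of order $k$ has the same output on $\z$ and $\z'$.
\end{lem}
\begin{proof}
\emph{Closure.} Let $S\subset E$ with $|S|\le K$. Start from $U=\emptyset$, and repeatedly add a vertex having more than $\theta$ of its edges in $S\cup E_U$. The rule is monotone, so the final set $\cl S$ does not depend on the order of the additions and is nondecreasing in $S$.

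At each stage, $\theta|U|\le2|S|+e(U)$. As long as $|U|\le m/100$, \eqref{eq:sparse} then gives $|U|\le4K/\theta=m/200$. Since $m/200+1\le m/100$, induction yields $|\cl S|\le m/200$.

\emph{Admissible assignments.} Call $a\in\FF_2^S$ \emph{admissible} if it has an extension $\tilde a\in\FF_2^E$ with $\tilde a|_{E_v}\in C_v+b_v$ for all $v\in\cl S$. The empty assignment is admissible, and so are restrictions of admissible assignments.

If $S\subset T$ and $|T|\le K$, an admissible assignment on $S$ extends to one on $T$. To see this, keep the values of $\tilde a$ on $S\cup E_{\cl S}$. By \eqref{eq:sparse}, every nonempty subset of $\cl T\setminus\cl S$ has a vertex of induced degree at most $\theta$. We can therefore list $\cl T\setminus\cl S$ so that each vertex has at most $\theta$ edges to earlier vertices of the list. Each also has at most $\theta$ edges in $S\cup E_{\cl S}$. When its turn comes, a vertex $v$ thus has at most $2\theta$ assigned edges, and (b) completes them to a word of $C_v+b_v$. Finally assign the remaining edges arbitrarily and restrict to $T$.

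\emph{Local symmetries.} Let $a$ be admissible on $S$. For each $v$ there is $w_v\in C_v$ with $w_v+b_v=a$ on $S\cap E_v$. This follows from admissibility if $v\in\cl S$, and from (b) otherwise. Let $\sigma\in G$ move each column $(v,c)$ to $(v,c+w_v)$ and fix the other columns. Then
\begin{equation}\label{eq:local}
\sigma z_{e,i}=z'_{e,i+a_e}\qquad(e\in S,\ i\in\FF_2).
\end{equation}

\emph{Induction on depth.} We claim that, whenever $a$ is admissible on $\{e_1,\dots,e_k\}$, the state $s_j$ of the rows $(e_l,i_l)_{l\le k}$ in $\z$ equals that of the rows $(e_l,i_l+a_{e_l})_{l\le k}$ in $\z'$. This is clear for $j=0$.

Assume it for $j$. For each $e'\in E^k$, choose an admissible extension $a^{e'}$ of $a$ to the edges of $e$ and $e'$. The map
\[
(e'_l,i'_l)_{l\le k}\mapsto(e'_l,i'_l+a^{e'}_{e'_l})_{l\le k}
\]
is a bijection on $k$-tuples of rows. It matches the terms of the two averages defining $s_{j+1}$. In matched terms, the $2k$ samples differ by a single element of $G$, by \eqref{eq:local}. The state arguments agree, by induction applied to restrictions of $a^{e'}$. The terms are thus equal, which proves the claim.

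The same bijection, built from the empty assignment, shows that the last states have the same law.
\end{proof}

\begin{lem}\label{lem:far}
We have $\Wb(\z,\z')\ge\frac13\eta^{3/2}\sqrt Q$.
\end{lem}
\begin{proof}
Suppose not. By Birkhoff's theorem, we can match the columns and the rows of $\z$ bijectively with those of $\z'$ so that the mean distance between matched rows is below this bound. Every entry of $\z$ then has a partner in $\z'$. Call a row \emph{far} if at least $\eta Q$ of its entries differ from their partners. Distinct values differ by at least $\frac13$, so at most $2\eta n$ rows are far.

\emph{Most rows keep their edge.} Fix $i\in\FF_2$. Let $I_i$ be the set of edges $e$ such that row $(e,i)$ is not far and is matched to a row over an edge $p(e)\ne e$. Suppose $|I_i|\ge3\eta n$. The graph formed by the pairs $\{e,p(e)\}$ is $3$-colourable, since none of its subgraphs has more edges than vertices. So there is $I\subset I_i$ with $|I|\ge\eta n$ and $p(I)\cap I=\emptyset$.

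For each $l$, let $q(l)$ minimize the number of $e\in I$ with $R_{e,l}\ne R_{p(e),q(l)}$. On the rows $(e,i)$ with $e\in I$, every copy of tag $l$ has at least this many mismatches. This remains true when its partner is not a tag column, as all entries then differ. By \eqref{eq:tags}, these rows contain at least $|I|Q/4$ mismatches. This is impossible, since none of them is far. Hence $|I_i|<3\eta n$.

Call an edge $e$ \emph{good} if its two rows are not far and are matched to rows over $e$. At most $8\eta n$ edges are not good. For good $e$, row $(e,i)$ is matched to $(e,i+a_e)$ for some $a_e\in\FF_2$. Put $a_e=0$ on the other edges.

\emph{Counting violations.} Consider the triples $(v,c,e)$ with $c\in C_v$ and $e\in E_v$. Call one \emph{wrong} if $e$ is not good, or if the entry $z_{e,c_e}[v,c]=\frac13$ differs from its partner. Each edge lies in $2Q$ triples, and distinct triples give distinct entries. So the number of wrong triples is at most
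\[
8\eta n\cdot2Q+2n\cdot\eta Q=18\eta nQ<nQ/25.
\]

Now fix $(v,c)$. If $(v,c,e)$ is not wrong, the partner of column $(v,c)$ is a main column $(v',c')$ with $e\in E_{v'}$ and $(c'+b_{v'})_e=c_e+a_e$. There are two cases.
\begin{itemize}
\item If the partner is not a main column over $v$, at least $t-\theta\ge t/2$ triples $(v,c,\cdot)$ are wrong, by (a).
\item If the partner is $(v,c')$, then $a$ agrees with $c+c'+b_v\in C_v+b_v$ on every edge whose triple is not wrong.
\end{itemize}
In both cases at least $\frac12\dist(a|_{E_v},C_v+b_v)$ triples $(v,c,\cdot)$ are wrong. By \eqref{eq:unsat}, the total exceeds $Qmt/50=nQ/25$, a contradiction.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(iii).}
Below, $c_1,c_2,c_3$ are positive absolute constants. Take $m=m(t)=2\lceil\max(100,40000k/t)\rceil$, so that $K\ge2k$. Let $t$ be the largest multiple of $100$ with $t\ge t_0$ and $4m(t)2^{t/4}\le d$. It exists when $k\le cd$ with $c$ small enough.

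By maximality, and since $m(t+100)\le m(t)$,
\[
Q\ge c_1d\min(1,t/k).
\]
In particular $2^{t/4}\ge c_1d/k$, which together with $t\ge t_0$ gives $t\ge c_2\log_2(2d/k)$. Hence $Q\ge c_3\,\rho(k,d)^2$.

The function $\Ff=\Wb(\cdot,\z)$ is invariant and $1$-Lipschitz. By Lemmas~\ref{lem:same} and~\ref{lem:far}, every network of order $k$ has error at least $\frac16\eta^{3/2}\sqrt Q$ on $\z$ or on $\z'$. Decreasing $c$ if necessary completes the proof. \qed

\paragraph{Proof of Remark~\ref{rem:alt}.}
Let $G$ be the alternating group. Let $\alpha$ give distinct positive weights to the $d$ basis vectors, and let $\beta=\tau\alpha$ with $\tau$ odd. Then $\alpha\not\sim\beta$.

A tuple $x$ of $k\le d-3$ basis vectors leaves at least three coordinates unused, and $G_x$ is transitive on the unused coordinates. If $\tau'$ transposes two of them, Lemma~\ref{lem:view} gives $\alpha_x=(\tau'\alpha)_x$. Applying the even permutation $\tau\tau'$ shows that this view equals $\beta_{\tau x}$. Hence $\Theta_k(\alpha)=\Theta_k(\beta)$, and Lemma~\ref{lem:sw}(b) applies. \qed

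\end{document}
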